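\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{A telescoping identity for the linearization problem\\ of the quadratic shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short solution of the linearization problem for the quadratic shortest path problem on directed acyclic graphs.
One telescoping identity writes the cost of a path as an explicit linear cost plus a remainder, and a cost matrix is linearizable exactly when all terms of the remainder vanish.
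The identity gives a recognition algorithm with the best known running time, and an explicit spanning set of the linearizable matrices.
We also prove the theorem of Hu and Sotirov in its original formulation.
Finally, we show that on acyclic graphs the strongest linearization-based bound equals the first level RLT bound.
\end{abstract}

\section{Introduction}

The quadratic shortest path problem (QSPP) asks for a cheapest $s$-$t$ path in a digraph in which both arcs and pairs of arcs carry costs.
An instance is linearizable if costs on the arcs alone can reproduce the cost of every $s$-$t$ path.
The linearization problem is to recognize such instances and to find the arc costs.

Hu and Sotirov solve this problem for directed grids in \cite{HS18}, and for all directed acyclic graphs (DAGs) in \cite{HS}.
Their main theorem \cite[Theorem 7.8]{HS} characterizes linearizability by one vector equation per arc.
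It leads to an ${\mathcal O}(nm^3)$ algorithm for a DAG with $n$ vertices and $m$ arcs, and to a polynomial-time computation of matrices that span all linearizable ones.
\c{C}ela et al.~\cite{WG} show that the problem is coNP-complete when directed cycles are allowed.

The closest earlier work, and the simplest solution known to us, is by \c{C}ela, Klinz, Lendl, Woeginger and Wulf \cite{CKLWW}.
They prove that a cost function on the paths of a DAG is linearizable if and only if the total cost of two paths never changes when the paths exchange their tails at a common vertex; see Matuschke \cite{Mat} for a related result.
Their proof constructs a cost vector in reduced form by induction along a topological order of the arcs.
Since there can be exponentially many exchanges, they then reduce the test to ${\mathcal O}(m)$ instances of an auxiliary problem, which asks whether all paths have equal cost, and solve these by dynamic programming.
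The result is an ${\mathcal O}(m^2)$ algorithm.
Their method also covers costs of higher order, which we do not consider.

In this paper, we replace these steps by one identity.
We split each entry of the cost matrix into three terms.
Two of them telescope along every path, and the third measures the effect of a single exchange of tails.
This gives a criterion that is of polynomial size from the start, together with a formula for the linearization vector.
The proof needs no reduced forms, no inductive construction and no auxiliary problem.
The same splitting displays a spanning set, which \cite{HS,CKLWW} obtain by computing a null space.

Several ingredients are borrowed.
Fixed paths to the target are used in \cite{HS}, and the exchange of tails and the running time ${\mathcal O}(m^2)$ are from \cite{CKLWW}.
Shifting arc costs by vertex potentials is a standard device in network flows \cite{AMO}.
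Our contribution is to apply this shift to both indices of the cost matrix, to one from the source and to the other from the target.

Section \ref{sec:qspp} fixes the notation.
In Section \ref{sec:lin}, we derive the criterion, the algorithm and the spanning set.
In Section \ref{sec:HS}, we prove the theorem of Hu and Sotirov in the form in which they state it.
These sections use no result from the literature.
Section \ref{sec:lbb} contains an application to lower bounds, and Section \ref{sec:concl} concludes.

\section{The quadratic shortest path problem}\label{sec:qspp}

Let $G=(V,A)$ be a digraph with $n$ vertices and $m$ arcs, let $s\neq t$ be vertices, and let $Q=(q_{ef})\in\R^{m\times m}$.
We assume throughout that
\begin{enumerate}
\item[(i)] $G$ is acyclic, and its vertices are numbered so that $u<v$ for every arc $(u,v)$;
\item[(ii)] every vertex lies on an $s$-$t$ path;
\item[(iii)] $Q$ is symmetric.
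\end{enumerate}
One obtains (ii) by deleting vertices and (iii) by passing to $(Q+Q^\T)/2$.
Neither step changes the $s$-$t$ paths or their costs.

We identify an arc with its unit vector in $\R^m$, and a path with the sum of its arcs.
A path without arcs is thus the zero vector.
By (i), the sum of a $u$-$v$ path and a $v$-$w$ path is a $u$-$w$ path.
In particular, every arc lies on an $s$-$t$ path.
For arcs $e=(u,v)$ and $f=(w,z)$, we write $e\prec f$ if there is a $v$-$w$ path, where $v=w$ is allowed.
On the arcs of a path, $\prec$ is the order of traversal.

The cost of a path $P$ is
\[
q(P):=P^\T QP=\sum_{e\in P}q_{ee}+2\sum_{e,f\in P,\ e\prec f}q_{ef}.
\]
The matrix $Q$ is \emph{linearizable}, with \emph{linearization vector} $c\in\R^m$, if $q(P)=c^\T P$ for all $s$-$t$ paths $P$.

\section{The linearization problem on DAGs}\label{sec:lin}

In this section, we first characterize the linearizable matrices.
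The algorithm and the spanning set are then read off from the proof.

\subsection{The criterion}

\begin{definition}\label{def:main}
For every vertex $v$, fix any $s$-$v$ path $S_v$ and any $v$-$t$ path $N_v$.
For an arc $e=(u,v)$, put
\[
\alpha_e:=S_u+e-S_v,\qquad \beta_e:=e+N_v-N_u,\qquad
c_e:=q_{ee}+2S_u^\T Q\beta_e+2e^\T QN_v .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Every $s$-$t$ path $P$ satisfies
\begin{equation}\label{eq:identity}
q(P)=c^\T P+2\sum_{e,f\in P,\ e\prec f}\alpha_e^\T Q\beta_f .
\end{equation}
The matrix $Q$ is linearizable if and only if
\begin{equation}\label{eq:criterion}
\alpha_e^\T Q\beta_f=0\quad\text{for all arcs } e\prec f,
\end{equation}
and then $c$ is a linearization vector.
\end{theorem}

\begin{proof}
Let $e=(u,v)\prec f=(w,z)$.
Substituting $f=\beta_f+N_w-N_z$ in $e^\T Qf$, and then $e=\alpha_e+S_v-S_u$ in $e^\T Q\beta_f$, gives
\begin{equation}\label{eq:split}
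q_{ef}=\alpha_e^\T Q\beta_f+(S_v-S_u)^\T Q\beta_f+e^\T Q(N_w-N_z).
\end{equation}
Sum this over the pairs $e\prec f$ on $P$, and note that $S_s=N_t=0$.
For fixed $f$, the second term telescopes to $S_w^\T Q\beta_f$.
For fixed $e$, the third term telescopes to $e^\T QN_v$.
This proves \eqref{eq:identity}.
Hence \eqref{eq:criterion} implies that $c$ is a linearization vector.

Conversely, let $e\prec f$ be as above, and let $M$ be a $v$-$w$ path.
Take the $s$-$w$ paths $x=S_u+e+M$ and $x'=S_v+M$, and the $w$-$t$ paths $y=f+N_z$ and $y'=N_w$.
Then
\[
2\alpha_e^\T Q\beta_f=2(x-x')^\T Q(y-y')=q(x+y)-q(x+y')-q(x'+y)+q(x'+y').
\]
If $q$ agrees with a linear function on these four $s$-$t$ paths, the right-hand side is zero.
\end{proof}

\subsection{The algorithm}

Choose one entering arc at each vertex other than $s$, and let $S_v$ be the $s$-$v$ path in the resulting tree.
Likewise, obtain the paths $N_v$ from one leaving arc at each vertex other than $t$.
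For $a\in\R^m$, each number $a^\T S_v$ or $a^\T N_v$ follows by one addition from the number at the parent of $v$ in the respective tree.
Thus all the numbers $a^\T S_v$, $a^\T N_v$, $a^\T\alpha_e$, $a^\T\beta_e$ can be found in ${\mathcal O}(m)$ steps.
We call this computation a \emph{sweep} of $a$.

\begin{algorithm}[H]
\caption{Linearization by two rounds of sweeps}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $G,s,t,Q$ satisfying (i)--(iii).
\State \textbf{Output:} A linearization vector, or the answer that there is none.
\State Sweep every row of $Q$, to obtain all vectors $QN_v$ and $Q\beta_f$.
\State Sweep every vector $Q\beta_f$, to obtain all numbers $S_v^\T Q\beta_f$ and $\alpha_e^\T Q\beta_f$.
\State If \eqref{eq:criterion} holds, return $c$ from Definition \ref{def:main}. Otherwise, return ``not linearizable''.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
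Algorithm \ref{alg} solves the linearization problem on DAGs in ${\mathcal O}(m^2)$ arithmetic steps.
\end{corollary}

\begin{proof}
Correctness is Theorem \ref{thm:main}.
There are $2m$ sweeps, and the relation $\prec$ is found by one graph search from each of the $n\le m+1$ vertices.
\end{proof}

\subsection{The spanning set}

Let $B\in\R^{n\times m}$ be the incidence matrix of $G$, whose column $(u,v)$ has $1$ in row $u$ and $-1$ in row $v$.
Every $s$-$t$ path satisfies $BP=b$, where $b_s=1$, $b_t=-1$, and $b$ is zero elsewhere.
Call two arcs \emph{incompatible} if no $s$-$t$ path contains both.
Matrices $B^\T Y+\Diag(d)$ are known to be linearizable \cite{PPF}.
The splitting \eqref{eq:split} shows that there are essentially no others.

\begin{proposition}\label{prop:span}
The matrix $Q$ is linearizable if and only if
\begin{equation}\label{eq:span}
Q=B^\T Y+Y^\T B+\Diag(d)+Z
\end{equation}
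for some $Y\in\R^{n\times m}$, some $d\in\R^m$, and a symmetric matrix $Z$ supported on incompatible pairs.
In this case, $2Y^\T b+d$ is a linearization vector.
\end{proposition}

\begin{proof}
If \eqref{eq:span} holds, then $q(P)=2b^\T YP+d^\T P$ for every $s$-$t$ path $P$.
Conversely, let $Q$ be linearizable.
For a vertex $i$ and an arc $g$ with tail $j$, put
\[
Y_{ig}:=\begin{cases}-S_i^\T Q\beta_g & \text{if } i\le j,\\ g^\T QN_i & \text{if } i>j.\end{cases}
\]
If $e=(u,v)\prec f=(w,z)$, then $u<v\le w<z$, so \eqref{eq:criterion} and \eqref{eq:split} give
\[
q_{ef}=(Y_{uf}-Y_{vf})+(Y_{we}-Y_{ze})=(B^\T Y+Y^\T B)_{ef}.
\]
Hence the symmetric matrix $Q-B^\T Y-Y^\T B$ is supported on the diagonal and on incompatible pairs.
\end{proof}

Write $B_i$ for row $i$ of $B$.
The symmetric linearizable matrices are therefore spanned by
\[
B_i^\T e^\T+eB_i\quad(i\in V,\ e\in A),\qquad ee^\T\quad(e\in A),\qquad ef^\T+fe^\T\quad(e,f\text{ incompatible}).
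\]
If (iii) is dropped, one adds all matrices $ef^\T-fe^\T$.
This list can be written down in polynomial time, which proves \cite[Proposition 7.9]{HS}.

\section{The Hu--Sotirov equations}\label{sec:HS}

The solution in Section \ref{sec:lin} is complete, but \cite{HS} expresses linearizability by a different system of equations.
In this section, we recall that system and prove directly that it is also necessary and sufficient.
As in \cite{HS}, we let $Q$ have zero diagonal here; the diagonal contributes only a linear cost.

Fix a vertex $v\ne s$, and let $G_v$ be the union of all $s$-$v$ paths, with arc set $A_v$.
At each vertex of $G_v$ other than $s$ and $v$, one leaving arc in $A_v$ is declared \emph{non-basic}.
The other arcs of $A_v$ are \emph{basic}.
For each basic arc $g$, one fixes an $s$-$v$ path that contains $g$ and has only non-basic arcs after $g$.
This is the \emph{critical path} of $g$.
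All these choices may be arbitrary.
A vector in $\R^{A_v}$ is \emph{reduced} if it vanishes on the non-basic arcs.

The cost that a reduced vector assigns to the critical path of $g$ is its entry at $g$, plus entries at basic arcs $g'\prec g$.
This system is triangular with unit diagonal, so
\begin{equation}\label{eq:unique}
\text{exactly one reduced vector assigns prescribed costs to the critical paths.}
\end{equation}
The \emph{pseudo-linearization vector} $p_v$ is the reduced vector with $p_v^\T P=q(P)$ on the critical paths of $G_v$.
For $a\in\R^{A_v}$, the \emph{reduced form} $R_v(a)$ is the reduced vector that assigns the same cost as $a$ to every $s$-$v$ path.
It exists: take the entry $a_g+\pi_j-\pi_i$ at $g=(i,j)$, where $\pi_s=0$ and, for $i\neq s$, $\pi_i$ is the $a$-cost of the non-basic $i$-$v$ path.
If $a$ is a linearization vector of $Q$, then $R_t(a)=p_t$ by \eqref{eq:unique}.
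So $Q$ is linearizable if and only if $p_t$ is a linearization vector.

Finally, for an arc $e=(u,v)$ with $u\ne s$, define $T_e:\R^{A_v}\to\R^{A_u}$ by
\[
(T_e(a))_g:=\begin{cases}a_g-2q_{eg}+a_e&\text{if $g$ leaves $s$},\\ a_g-2q_{eg}&\text{otherwise}.\end{cases}
\]
For $u=s$ the set $A_u$ is empty, and the equation in the next theorem is void.

\begin{theorem}[{\cite[Theorem 7.8]{HS}}]\label{thm:HS}
The equations $R_u(T_e(p_v))=p_u$ hold for all arcs $e=(u,v)$ if and only if $p_t$ is a linearization vector of $Q$.
\end{theorem}

\begin{proof}
For an $s$-$v$ path $P$, let $r_v(P):=q(P)-p_v^\T P$.
For $e=(u,v)$ with $u\neq s$, let $\delta_e:=p_u-R_u(T_e(p_v))$, which is a reduced vector.
An $s$-$u$ path $P$ has exactly one arc leaving $s$, and $q(P+e)-q(P)=2e^\T QP$.
Therefore
\begin{equation}\label{eq:step}
\delta_e^\T P=p_u^\T P-p_v^\T(P+e)+2e^\T QP=r_v(P+e)-r_u(P).
\end{equation}

Suppose that all $\delta_e$ vanish.
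By \eqref{eq:step}, the error $r$ is the same for all nonempty initial segments of an $s$-$t$ path.
The first segment is an arc $(s,v)$, which is its own critical path in $G_v$ and so has error zero.
Thus $r_t=0$.

Conversely, suppose that $r_v=0$, and let $e=(u,v)$ with $u\ne s$.
The right-hand side of \eqref{eq:step} vanishes on the critical paths of $G_u$.
Hence $\delta_e=0$ by \eqref{eq:unique}, and then $r_u=0$ by \eqref{eq:step}.
Starting from $r_t=0$ and moving backwards along $s$-$t$ paths, we reach every arc.
\end{proof}

\begin{remark}
Equation \eqref{eq:step} is the computation behind \cite[Lemma 7.7]{HS}, which goes back to \cite{HS18}.
Keeping the errors in it makes the recursive case distinction of \cite{HS} unnecessary.
\end{remark}

\section{The strongest linearization-based bound}\label{sec:lbb}

In this section, we apply Proposition \ref{prop:span} to the lower bounds of \cite{HS}.
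The strongest of them is
\[
v_{LBB^*}:=\max\{b^\T y \mid B^\T y\le c',\ Q'\le Q,\ c'\text{ is a linearization vector of }Q'\},
\]
where the inequalities are entrywise.
By (iii), we may take $Q'$ symmetric.
The bound $v_{LBB'}\le v_{LBB^*}$ allows only $Q'=B^\T Y+Y^\T B+\Diag(d)$ and $c'=2Y^\T b+d$.
As noted in \cite{HS}, linear programming duality gives
\begin{equation}\label{eq:rlt}
v_{LBB'}=\min\{\langle Q,X\rangle \mid Bx=b,\ BX=bx^\T,\ \diag(X)=x,\ X=X^\T\ge0\}.
\end{equation}
This is the first level of the reformulation linearization technique (RLT) of Adams and Sherali \cite{AS}.
Hu and Sotirov report that the two bounds agree on all the DAG instances they tested.
We show that they always do.
For the quadratic assignment problem, Waddell and Adams \cite{WA} establish a related link between linearizability and the RLT.

\begin{corollary}\label{cor:lbb}
Every QSPP instance on a DAG satisfies $v_{LBB^*}=v_{LBB'}$.
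\end{corollary}

\begin{proof}
Let $(x,X)$ be feasible in \eqref{eq:rlt}.
By flow decomposition \cite{AMO}, a nonnegative $s$-$t$ flow of value $\lambda$ in a DAG is a nonnegative combination of $s$-$t$ paths with total weight $\lambda$.
Column $f$ of $X$ is such a flow, of value $x_f=X_{ff}$, so all its paths contain $f$.
Hence $X$ vanishes on incompatible pairs; compare \cite[Section 5]{HS20}.

Now let $(y,Q',c')$ be feasible for $v_{LBB^*}$, and write $Q'$ in the form \eqref{eq:span}.
Both $c'$ and $2Y^\T b+d$ are linearization vectors of $Q'$, and $x$ is a convex combination of $s$-$t$ paths.
Since $\langle Z,X\rangle=0$, we get
\[
b^\T y=y^\T Bx\le (c')^\T x=(2Y^\T b+d)^\T x=\langle Q',X\rangle\le\langle Q,X\rangle .
\]
Thus $v_{LBB^*}\le v_{LBB'}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In this paper, we solve the linearization problem of the QSPP on DAGs by summing the splitting \eqref{eq:split} along a path.
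Theorem \ref{thm:main} gives the criterion and the linearization vector, Corollary \ref{cor:alg} the running time ${\mathcal O}(m^2)$, and Proposition \ref{prop:span} all linearizable matrices.
Theorem \ref{thm:HS} recovers the original equations of Hu and Sotirov.
By Corollary \ref{cor:lbb}, no choice of linearizable matrices makes the linearization-based bound on a DAG stronger than the first level RLT bound.

\end{document}
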